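# Polynomial Time Identification of Fork-Determined Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakatsuki and Tomita proved that strict prefix deterministic finite state transducers (SPDFST's) can be identified from positive data in polynomial time in Yokomori's sense. We extend this theorem to *$k$-fork-determined* transducers, for every fixed $k\ge1$. Already for $k=1$, this class contains all SPDFST's and all total subsequential transducers. Our algorithm identifies the function together with its unknown domain. It has polynomial update time, polynomially many prediction errors, and a polynomial characteristic sample. Its intermediate conjectures may be the universal relation, and we show that no such algorithm can use only subsequential conjectures. For a subclass that still properly contains the SPDFST's, we give a consistent and conservative algorithm whose conjectures stay in the subclass. In contrast, simply deleting the output prefix condition from the definition of SPDFST's forces exponentially many errors as the output alphabet grows.

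## 1 Introduction

Yokomori [15] introduced a criterion for efficient identification from positive data and showed that strictly deterministic automata (SDA's) meet it. Wakatsuki and Tomita [14] carried this over to SPDFST's. These transducers may be partial, but their outputs must diverge exactly when their inputs do, and they have at most $|\Sigma||\Delta|$ edges over alphabets $\Sigma,\Delta$. Oncina, García and Vidal [11] identified an incomparable class, the total subsequential functions. Partial subsequential functions can be identified when the learner is also given the domain or negative data [12], or the underlying automaton [10]. Other work treats strictly local functions [3] and context-free transductions [6].

This paper gives a common extension of the classes of [14] and [11] that needs no such additional information. We consider the point at which two examples diverge, and require that windows of $k$ letters around it determine which inputs may follow. The outputs are otherwise those of an arbitrary subsequential transducer. For fixed $k$, known to the learner, we prove the following.

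- The resulting class $\mathrm{FD}_k$ is identifiable in the sense of Yokomori, and the same algorithm has polynomial characteristic samples (Theorem 1). Before converging, it may *abstain* by conjecturing the universal relation.
- A subclass $\mathrm{FA}_k$, which properly contains the SPDFST's, is identifiable in the same senses without abstention, consistently and conservatively (Theorem 2). The algorithm makes at most $(s+1)(\ell+1)$ errors, where $s$ counts the window patterns of the target and $\ell$ is the length of the longest input seen.
- Three lower bounds (Theorems 3–5) account for the form of the definition, the error bound for $\mathrm{FA}_1$, and the use of abstention.

Recognizing states by first letters is the idea of [15,14]. Merging prefixes on local evidence goes back to Angluin [1]; see also Fernau [7]. The second phase of our first algorithm is a variant of learning with a given domain [12], and Lemma 5 adapts a counting argument from conformance testing [5].

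## 2 Basic Definitions and Notation

Let $\Sigma$ and $\Delta$ be the input and output alphabets. Every input ends with a marker $\#\notin\Sigma$. We write $\prec$ for the length-lexicographic order and $\mathrm{lcp}$ for the longest common prefix. The strings $\mathrm{pre}_k(w)$ and $\mathrm{suf}_k(w)$ consist of the first and last $k$ letters of $w$; both equal $w$ if $|w|<k$. Products and inverses of outputs are taken in the free group over $\Delta$.

We identify a partial function $g:\Sigma^*\#\to\Delta^*$ with its graph, so a finite sample is also a function. It is *total* if $\mathrm{dom}\,g=\Sigma^*\#$. Let $P(g)$ be the set of prefixes of strings in $\mathrm{dom}\,g$. A *completion* of $u\in P(g)$ in $g$ is a string $w$ with $uw\in\mathrm{dom}\,g$. Put
$$\lambda_g(u)=\mathrm{lcp}\{g(uw)\mid uw\in\mathrm{dom}\,g\},\qquad g_u(w)=\lambda_g(u)^{-1}g(uw).$$
The function $g_u$ is the *residual* of $g$ at $u$.

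A *subsequential transducer* (*ST*) is a partial deterministic automaton accepting a subset of $\Sigma^*\#$, with an initial output and an output on each transition, all in $\Delta^*$. Its *size* counts states, transitions, output symbols and the letters of both alphabets. The function $f$ of an ST has a *canonical* ST [4]. Its states are the residuals $f_u$, its initial output is $\lambda_f(\varepsilon)$, and its transition from $f_u$ to $f_{ua}$ outputs $\lambda_f(u)^{-1}\lambda_f(ua)$. Its number of states, $\mathrm{ind}(f)$, is minimal among ST's for $f$.

A learner reads an enumeration of the target $f$ and outputs a conjecture after each example. Our learners start with the empty conjecture, so we assume $f\ne\emptyset$. Throughout, $n$ is the size of an ST for $f$, and $\ell$ is the greatest length of an input read so far. An *error* (implicit error of prediction) occurs when the next example is outside the current conjecture. A learner identifies a class *in the sense of Yokomori* if, for every target and enumeration,

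- its conjectures converge to a transducer for $f$;
- each update takes time polynomial in $n$ and the total length of the examples read;
- at every stage, the number of errors is polynomial in $n$ and the length of the longest example read.

A learner is *consistent* if each conjecture contains all examples read, and *conservative* if it changes its conjecture only after an error.

Bounds of this kind do not prevent a learner from postponing convergence. We therefore also give *characteristic samples* of total length polynomial in $n$ [9]. Such a sample is a finite set $C\subseteq f$ such that the conjecture is correct and final as soon as all of $C$ has appeared.

**Lemma 1.** *If $\emptyset\ne Y\subseteq\Delta^*$ and $\gamma Y\subseteq\Delta^*$ for a group element $\gamma$, then $\mathrm{lcp}(\gamma Y)=\gamma\,\mathrm{lcp}(Y)$. Hence, if $u,u'$ have the same completions in $g$, then $g_u=g_{u'}$ iff $g(uw)g(u'w)^{-1}$ is independent of $w$. Its value is then $\lambda_g(u)\lambda_g(u')^{-1}$.*

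*Proof.* Since $\gamma=(\gamma y)y^{-1}$ for $y\in Y$, the reduced form of $\gamma$ is $cd^{-1}$ with $c,d\in\Delta^*$. If $d$ were not a prefix of some $y'\in Y$, an inverse letter would survive in $cd^{-1}y'$. So $Y=dY'$ and $\gamma Y=cY'$ for some $Y'\subseteq\Delta^*$, which proves the first claim. For the second, take $Y$ to be the set of values $g(u'w)$. ∎

## 3 Fork-Determined Transducers

Fix $k\ge1$. A *fork* of a function $g$ is an ordered pair of distinct elements of $g$. Write it as $((ux,vy),(ux',vy'))$, where $u$ and $v$ are the longest common prefixes of the inputs and of the outputs. Then $x$ and $x'$ are nonempty and begin with different letters. We say that the fork is *at* $u$ and has *cut* $(u,v)$. Its *signature* is
$$\bigl(\mathrm{suf}_{k-1}(u),\ \mathrm{pre}_k(x),\ \mathrm{pre}_k(x'),\ \mathrm{pre}_k(y),\ \mathrm{pre}_k(y')\bigr).$$
The first letter of $x$ is the *lead* of the signature. A signature is computed from the two examples alone. It is also determined by $\mathrm{suf}_{k-1}(u)$, $g_u$, $x$ and $x'$.

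**Definition 1.** *A subsequential function $f$, or an ST for it, is* $k$-fork-determined *if, whenever two forks of $f$ with cuts $(u,v)$ and $(u',v')$ have the same signature, $u$ and $u'$ have the same completions in $f$. It is* $k$-fork-aligned *if, in addition, $v^{-1}f(uw)=v'^{-1}f(u'w)$ for all these completions $w$. The two classes are denoted by $\mathrm{FD}_k$ and $\mathrm{FA}_k$.*

Let $s$ be the number of signatures of forks of the target. Then $s\le(|\Sigma|+2)^{3k}(|\Delta|+1)^{2k}$, which is polynomial in $n$.

Some bound on $k$ is necessary. Every finite function belongs to $\mathrm{FA}_k$ for large $k$, because the signature then determines the fork. The identity on $\Sigma^*$ belongs to $\mathrm{FA}_1$. By Gold's argument [8], the union of the classes is therefore not identifiable.

Recall from [14] that an SPDFST has edges labelled by pairs of strings, subject to four conditions:

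1. Both labels of every edge are nonempty.
2. Distinct edges leaving a state have different first input letters.
3. Such edges also have different first output letters.
4. No two edges have the same pair of first letters.

After $\#$ is appended to its inputs, an SPDFST has an equivalent ST of linear size.

**Proposition 1.** *(a) $\mathrm{FA}_1$ properly contains the class of functions of SPDFST's.*

*(b) $\mathrm{FD}_1$ contains every total subsequential function, and every subsequential function whose domain is accepted by an SDA.*

*(c) $\mathrm{FA}_k\subseteq\mathrm{FA}_{k+1}$ and $\mathrm{FD}_k\subseteq\mathrm{FD}_{k+1}$.*

*Proof.* (a) The two paths of a fork in an SPDFST coincide up to a state $p$. There they take different edges, or one of them stops. By (1)–(3), the cut $(u,v)$ is the label of the common part. The signature contains the pair of first letters of an edge leaving $p$, so it determines $p$ by (4). By (2), the map $w\mapsto v^{-1}f(uw)$ is the function computed from $p$. Thus $f\in\mathrm{FA}_1$.

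Now let $f(x\#)=h(x)$ for the morphism $h(a)=00$, $h(b)=01$, $h(c)=1$. Every cut has the form $(u,h(u)z)$, where $z$ depends only on the two diverging input letters. Hence $f\in\mathrm{FA}_1$. Both $(\varepsilon,0)$ and $(\varepsilon,\varepsilon)$ are cuts, whereas in an SPDFST the first component of a cut determines the second.

(b) In a total function, every $u\in\Sigma^*$ has the same completions. In an SDA, distinct edges begin with distinct letters. A fork occurs at a state of the SDA, and its signature shows the first letter of an edge leaving that state. This determines the state, and so the completions.

(c) The signature for $k+1$ determines the signature for $k$. ∎

Both algorithms below work with quotients of a prefix tree. Let $S\subseteq f$ be finite and nonempty. A *folding* of $S$ is an equivalence $\sim$ on $P(S)$ with two properties:

- if $u\sim u'$ and $ua,u'a\in P(S)$, then $ua\sim u'a$;
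- strings ending in $\#$ are equivalent only to such strings.

A folding defines a deterministic automaton $A$ with states $[u]$, initial state $[\varepsilon]$, transitions $[u]\xrightarrow{a}[ua]$ for $ua\in P(S)$, and final states $[x]$ for $x\in\mathrm{dom}\,S$. We write $|A|$ for its number of states.

A state is *branching* if at least two transitions leave it. An *arc* is a path that leaves a branching state and stops at the next branching or final state. The *stem* is the possibly empty path from the initial state to the first branching or final state. The stem and the arcs cover $A$. Each has at most $\ell$ transitions, since some input of $S$ uses its first transition and must then follow it to its end.

A *marking* of $A$ is a set $M$ of signatures of $f$, each assigned to one arc that begins with its lead, such that every arc receives a signature. A marked automaton $(A',M')$ *extends* $(A,M)$ if the following hold:

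- $S\subseteq S'$, ${\sim}\subseteq{\sim'}$ and $M\subseteq M'$;
- for each $\sigma\in M$, the map $h:[u]\mapsto[u]'$ sends the first state of the arc of $\sigma$ in $A$ to the first state of its arc in $A'$.

**Lemma 2.** *Let $N=(s+1)(\ell+1)$. In a sequence of marked automata, each extending its predecessor and all built from inputs of length at most $\ell$, every automaton has at most $N$ states, and at most $N$ different languages are accepted.*

*Proof.* Put $\Phi(A,M)=|A|+(\ell+1)(s-|M|)$. There are at most $|M|$ arcs, so $|A|\le1+\ell(1+|M|)$. Hence $1\le|A|\le\Phi\le N$. It suffices to show that $\Phi$ never increases, and that it decreases when the language changes.

Let $(A',M')$ extend $(A,M)$. The map $h$ preserves transitions and the properties of being initial, branching, final and nonfinal. So the stem of $A'$ is an initial part of the image of the stem of $A$. Likewise, for $\sigma\in M$, the arc of $\sigma$ in $A'$ is an initial part of the image of its arc in $A$. Every other arc of $A'$ carries a signature from $M'\setminus M$. Therefore
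$$|A'|\le|A|+\ell\,|M'\setminus M|.$$
If $M'\ne M$, then $\Phi$ decreases. If $M'=M$, then $h$ is onto both the states and the transitions. In that case either $|A'|<|A|$, or $h$ is an isomorphism. ∎

## 4 Identifying Fork-Determined Transducers

Let $f\in\mathrm{FD}_k$, and let $S$ be the set of examples read. Take the least folding of $S$ in which $u\sim u'$ whenever $S$ has forks at $u$ and $u'$ with the same signature. Call its automaton $A(S)$. Assign the signature of a fork of $S$ at $u$ to the arc that leaves $[u]$ with its lead. We say that $A(S)$ is *marked* if every arc receives a signature.

**Lemma 3.** *For every finite nonempty $S\subseteq f$, we have $L(A(S))\subseteq\mathrm{dom}\,f$. There is a set $C_1(f)\subseteq f$ of polynomial total length such that, if $C_1(f)\subseteq S\subseteq f$, then $A(S)$ is marked and accepts $\mathrm{dom}\,f$.*

*Proof.* Having the same completions in $f$ is a folding of $S$. By Definition 1 it contains $\sim$. By induction on length, a string leading to $[u]$ thus has the same completions in $f$ as $u$. This proves the inclusion.

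For $u,u'\in P(f)$, write $u\equiv u'$ if $f_u=f_{u'}$ and $\mathrm{suf}_{k-1}(u)=\mathrm{suf}_{k-1}(u')$. This is a right congruence with at most $n(|\Sigma|+2)^{k-1}$ classes. Let $r(u)$ be the $\prec$-least member of the class of $u$. Its length is less than the number of classes.

Call $u$ *branching* if two different letters extend it within $P(f)$. Let $c(u)$ be the $\prec$-least completion of $u$. Let $e(u)$ be the longest common prefix of the inputs of $f$ that begin with $u$. Then $e(u)$ is branching or lies in $\mathrm{dom}\,f$. Both $c(u)$ and the part of $e(u)$ after $u$ depend only on $f_u$ and have length at most $n$.

Let $K_1$ consist of $e(\varepsilon)$, the branching representatives $r=r(u)$, and the strings $e(ra)$ for these $r$ and $ra\in P(f)$. Let $C_1(f)$ consist of the examples with inputs $c(\varepsilon)$ and
$$ua\,c(ua)\qquad(u\in K_1\text{ branching},\ ua\in P(f)).$$
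An input of length $j$ has output length at most $n(j+1)$, so the total length is polynomial.

Suppose $C_1(f)\subseteq S\subseteq f$. Then $K_1\subseteq P(S)$. For branching $u\in K_1$, the sample has forks at $u$ and $r(u)$ with the same two completions. Their signatures agree, so $u\sim r(u)$.

We claim that every branching $x$ leads to $[r(x)]$ and every $x\in\mathrm{dom}\,f$ is accepted. This holds for $x=e(\varepsilon)\in K_1$. Any other such $x$ is $e(x'a)=x'at$, where $x'$ is its longest proper branching prefix. By induction, $x'$ leads to $[r]$ with $r=r(x')$. Now $rat=e(ra)\in K_1$ and $rat\equiv x$. So $x$ leads to $[rat]$, which is $[r(x)]$ if $x$ is branching and is final otherwise. Hence $L(A(S))=\mathrm{dom}\,f$.

Finally, let a string $x$ lead to a branching state $p$. Then $x$ is branching and $p=[r(x)]$. Each letter leaving $p$ extends $r(x)$ within $P(f)$, and so is the lead of a fork of $C_1(f)$ at $r(x)$. Thus $A(S)$ is marked. ∎

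Put $D=L(A(S))$. Call $u,u'\in P(S)$ *compatible* if

- $\{w\mid uw\in D\}=\{w\mid u'w\in D\}$, and
- $S(uw)S(u'w)^{-1}$ takes at most one value as $w$ ranges over their common completions in $S$.

After each example, the learner runs the following procedure. To *abstain* is to stop and output the universal relation over the letters seen so far.

```
Input: the set S of examples read so far
Output: an ST, or the universal relation
Procedure DETERMINED
begin
  construct A(S);  D := L(A(S));
  if A(S) is not marked then abstain;
  R := {ε};  B := ∅;
  while some prefix ua of a string of D has u ∈ R and ua ∉ R ∪ B do
    take the ≺-least such ua;
    if ua ∉ P(S) then abstain;
    if ua is compatible with a member of R
      then τ(ua) := the ≺-least such member;  add ua to B
      else τ(ua) := ua;  add ua to R  fi  od;
  for each u ∈ B do
    if u is compatible with a member of R other than τ(u),
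       or u and τ(u) have no common completion in S
    then abstain  od;
  let T have states R, initial state ε, final states R ∩ D,
    initial output λ_S(ε), and, for each ua ∈ R ∪ B, a transition
    from u to τ(ua) with input a and output λ_S(u)⁻¹ λ_S(ua);
  if T agrees with S then output T else abstain
end
```

The loop handles strings of $P(S)$ in increasing order. Hence it terminates, $R$ is prefix-closed, and $\tau(u)\prec u$ for $u\in B$. Compatible strings have the same continuations in $D$, so the domain of $T$ is $D$.

**Lemma 4.** *There is a set $C_2(f)\subseteq f$ of polynomial total length such that, if $C_1(f)\cup C_2(f)\subseteq S\subseteq f$, the procedure outputs the canonical ST of $f$.*

*Proof.* The values of a residual $f_u$ have longest common prefix $\varepsilon$. So one value is empty, or two values begin with different letters. Consider the corresponding paths in the canonical ST. In the first case, delete all cycles. In the second, delete the cycles before and after the first transition with nonempty output. We obtain a set $E(u)$ of at most two completions, of length at most $2n$, with $\mathrm{lcp}\,f_u(E(u))=\varepsilon$. Choose $E(u)$ to depend only on $f_u$.

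Let $R_*$ be the prefix-closed set of $\prec$-least strings reaching the states of the canonical ST. Put
$$K=\{\varepsilon\}\cup\{ua\in P(f)\mid u\in R_*\}.$$
Include in $C_2(f)$ the examples with inputs in $uE(u)$, for $u\in K$. Then $K\subseteq P(S)$ and $\lambda_S=\lambda_f$ on $K$. By Lemma 3, $D=\mathrm{dom}\,f$. So members of $K$ with equal residuals are compatible and have a common completion in $S$.

Let $u,u'\in K$ have different residuals. If their completions in $f$ differ, they are incompatible. Otherwise, let $t$ be a shortest string whose runs from $f_u$ and $f_{u'}$ give different outputs $z\ne z'$. Before the last step these runs emit the same outputs and repeat no pair of states, so $|t|\le n^2$. Put
$$E'=tE(ut)\cup tE(u't),\qquad E=E(u)\cup E(u')\cup E',$$
and include in $C_2(f)$ the examples with inputs in $uE\cup u'E$.

If $u,u'$ were compatible, some $\gamma$ would satisfy $f_u(w)=\gamma f_{u'}(w)$ for all $w\in E$. Both $f_u(E)$ and $f_{u'}(E)$ have longest common prefix $\varepsilon$, so $\gamma=\varepsilon$ by Lemma 1. Then $z=\mathrm{lcp}\,f_u(E')=\mathrm{lcp}\,f_{u'}(E')=z'$, a contradiction.

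Thus compatibility on $K$ is equality of residuals. By induction along $\prec$, the loop handles exactly $K\setminus\{\varepsilon\}$ and ends with $R=R_*$. The transitions and outputs are the canonical ones, and all tests succeed. The set $C_2(f)$ has polynomially many examples, each of polynomial length. ∎

The next lemma controls the conjectures made before the characteristic sample has appeared.

**Lemma 5.** *Suppose that, on $S$, the procedure outputs an ST with state set $R$ and function $H$. Let $g$ be subsequential, with $S\subseteq g$ and $\mathrm{dom}\,g=D$. Then $\mathrm{ind}(g)\ge|R|$, and equality implies $g=H$.*

*Proof.* By Lemma 1, strings of $P(S)$ with equal $g$-residuals are compatible. The members of $R$ are pairwise incompatible, which gives the inequality.

Suppose equality holds. Each $u\in B$ then has the same $g$-residual as some member of $R$. By the test on $B$, that member is $\tau(u)$. Also $H_u=H_{\tau(u)}$, since both strings reach the same state. Hence there are $\gamma,\gamma'$ such that, for all completions $w$,
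$$g(uw)=\gamma\,g(\tau(u)w),\qquad H(uw)=\gamma'H(\tau(u)w).$$
The strings $u$ and $\tau(u)$ have a common completion in $S\subseteq g\cap H$, so $\gamma=\gamma'$.

We prove $g(x)=H(x)$ for $x\in D$ by induction along $\prec$. If $x\in R$, then $x\in\mathrm{dom}\,S$ and the claim holds. Otherwise $x=uw$ with $u\in B$. Since $\tau(u)w\prec x$, the two equations above give the claim. ∎

**Theorem 1.** *For each fixed $k$, the class $\mathrm{FD}_k$ is identifiable from positive data in the sense of Yokomori by a consistent algorithm whose conjectures are ST's or universal relations. The algorithm has characteristic samples of polynomial total length, and makes at most*
$$n(s+1)^2(\ell+1)^2+|\Sigma|+|\Delta|+1$$
*errors.*

*Proof.* Consistency holds by construction. Lemma 4 gives convergence and the characteristic sample. There are at most $|S|^2$ forks, and the least folding is found by fewer than $|P(S)|$ merges. Each compatibility test is an equivalence test on two states of $A(S)$ together with at most $|S|$ free reductions. Updates therefore take polynomial time.

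The initial conjecture causes one error. An abstention causes an error only when a new letter appears, which happens at most $|\Sigma|+|\Delta|$ times.

At all other stages, $A(S)$ is marked by the signatures of $S$. These marked automata extend one another as $S$ grows. By Lemma 2, $D$ takes at most $N$ values at these stages, each accepted by an automaton with at most $N$ states.

Fix one value $D$. By Lemma 3, the restriction of $f$ to $D$ has domain $D$. It contains $S$ and has an ST with at most $nN$ states. So $|R|\le nN$ by Lemma 5. Suppose a conjecture $H$ with domain $D$ and state set $R$ causes an error. Any later conjecture $H'$ with domain $D$ and state set $R'$ contains the earlier sample and differs from $H$. Lemma 5 gives $|R'|\ge\mathrm{ind}(H')>|R|$. Each $D$ thus accounts for at most $nN$ errors, and all values together for at most $nN^2$. ∎

## 5 Identifying Fork-Aligned Transducers

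Now let $f\in\mathrm{FA}_k$. Two forks with the same signature then also show how the outputs after them correspond. This makes abstention unnecessary.

A *link* over $S\subseteq f$ is a triple $(u,u',\gamma)$, where $u,u'\in P(S)$ and $\gamma$ is a group element. It is *valid* if $\mathrm{suf}_{k-1}(u)=\mathrm{suf}_{k-1}(u')$, the strings $u,u'$ have the same completions in $f$, and $f(uw)=\gamma f(u'w)$ for all these completions.

**Lemma 6.** *From $S$ and a set $\Lambda$ of valid links, one can compute in polynomial time an ST $\mathrm{BUILD}(S,\Lambda)$ with the following properties. Its automaton $A$ is that of the least folding containing the linked pairs. It computes the restriction of $f$ to $L(A)$. All strings leading to the same state have the same value of $\mathrm{suf}_{k-1}$.*

*Proof.* Add all links $(u,u,\varepsilon)$, and close $\Lambda$ under three rules:

- $(u,u',\gamma)$ gives $(u',u,\gamma^{-1})$;
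- $(u,u',\gamma)$ and $(u',u'',\gamma')$ give $(u,u'',\gamma\gamma')$;
- $(u,u',\gamma)$ gives $(ua,u'a,\gamma)$ if $ua,u'a\in P(S)$.

These rules preserve validity. By Lemma 1, a valid link has $\gamma=\lambda_f(u)\lambda_f(u')^{-1}$. So there is at most one link per pair, and the reduced length of $\gamma$ is at most twice that of the longest output in $S$. The closure therefore takes polynomial time. Its pairs form the required folding.

Start with $\mu=\lambda_S$. Apply the following replacements, for $ua\in P(S)$ and links $(u,u',\gamma)$, as long as one of them shortens a value:
$$\mu(u):=\mathrm{lcp}\{\mu(u),\mu(ua)\},\qquad \mu(u):=\mathrm{lcp}\{\mu(u),\gamma\mu(u')\}.$$
Throughout, $\lambda_f(u)$ is a prefix of $\mu(u)$. Indeed, given this invariant, both $\mu(ua)$ and $\gamma\mu(u')$ are strings of $\Delta^*$ beginning with $\lambda_f(u)$. The process ends after polynomially many steps. At the end, $\mu(u)$ is a prefix of $\mu(ua)$. Applying stability to a link and its inverse also gives $\mu(u)=\gamma\mu(u')$.

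Take $\mu(\varepsilon)$ as the initial output, and $\mu(u)^{-1}\mu(ua)\in\Delta^*$ as the output of $[u]\xrightarrow{a}[ua]$. This does not depend on the representative $u$, because the pairs $(u,u')$ and $(ua,u'a)$ carry the same $\gamma$.

Suppose $x$ leads to $[u]$ with output $o$. By induction on $|x|$, the strings $x$ and $u$ have the same $\mathrm{suf}_{k-1}$ and the same completions in $f$, and
$$o^{-1}f(xw)=\mu(u)^{-1}f(uw)\quad\text{for all completions }w.$$
The inductive step uses the fact that the right side is unchanged when $u$ is replaced by a linked string. At a final state, $w=\varepsilon$ and $\mu(u)=f(u)$, so $o=f(x)$. ∎

**Lemma 7.** *Let $H$ be the function of $\mathrm{BUILD}(S,\Lambda)$. The signatures of forks of $H$ at a string depend only on the state it reaches. For each $u\in P(S)$, these signatures and a cut for each can be computed in polynomial time.*

*Proof.* The state determines both $\mathrm{suf}_{k-1}$ and the residual of $H$, which gives the first claim.

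For strings $\alpha,\beta$ of length at most $k$, let $Z(\alpha,\beta)$ be the set of $z\in\Delta^*$ such that some accepting path from $[u]$ has input $x$ and output $zy$ with $\mathrm{pre}_k(x)=\alpha$ and $\mathrm{pre}_k(y)=\beta$. This set has a nondeterministic automaton of polynomial size. The automaton simulates a path, checks $\alpha$, reads the output letter by letter, guesses where $z$ ends, and checks $\beta$ on the remainder.

Let $\alpha,\alpha'$ begin with different letters, and suppose $\beta,\beta'$ do not begin with a common letter. Then $(\mathrm{suf}_{k-1}(u),\alpha,\alpha',\beta,\beta')$ occurs at $u$ iff $Z(\alpha,\beta)\cap Z(\alpha',\beta')\ne\emptyset$. A shortest $z$ in this intersection gives the cut $(u,\mu(u)z)$. For fixed $k$, there are polynomially many tuples to test. ∎

```
Input: a positive presentation of f
Output: a sequence of ST's
Procedure ALIGNED
begin
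  S := ∅;  Λ := ∅;  T := the empty transducer;
  repeat (forever)
    read the next example (x, y);
    if T does not map x to y then
      add (x, y) to S;  T := BUILD(S, Λ);
      while T has forks with equal signatures and cuts (u, v), (u', v'),
            where u, u' ∈ P(S) reach different states do
        add (u, u', v v'⁻¹) to Λ;  T := BUILD(S, Λ)  od  fi;
    output T
end
```

**Theorem 2.** *For each fixed $k$, the class $\mathrm{FA}_k$ is identifiable from positive data in the sense of Yokomori by a consistent and conservative algorithm. Each conjecture is the least member of $\mathrm{FA}_k$ containing the examples read. The algorithm has characteristic samples of polynomial total length and makes at most $(s+1)(\ell+1)$ errors.*

*Proof.* While all links are valid, the function $H$ of $T$ is contained in $f$ by Lemma 6. Its forks are then forks of $f$, so the next link is valid by Definition 1. Thus $H\subseteq f$ always holds. Every pass of the inner loop reduces the number of states. By Lemmas 6 and 7, updates take polynomial time.

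The foldings only grow, so successive functions $H$ only grow. The algorithm is therefore consistent, and it is conservative by construction.

When the inner loop ends, forks of $H$ with equal signatures occur at the same state. Hence $H\in\mathrm{FD}_k$. The alignment equations are inherited from $f$, so $H\in\mathrm{FA}_k$. The proof of $H\subseteq f$ applies to every member of $\mathrm{FA}_k$ containing the examples read, so $H$ is the least one.

Once $C_1(f)$ has appeared, it is contained in $H$. Applying Lemma 3 to $H$ and to $f$ gives
$$\mathrm{dom}\,H\supseteq L(A(C_1(f)))=\mathrm{dom}\,f.$$
So $H=f$, and the conjecture never changes again.

Mark each nonempty conjecture with all signatures of its function. Each signature occurs at exactly one state, and every arc receives one. Forks persist in later conjectures, so these marked automata extend one another. Since $H\subseteq f$, every error strictly enlarges the domain. Lemma 2 now bounds the number of errors by $N$. ∎

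For an SPDFST with $m$ edges and $k=1$, a state with $d\le|\Sigma|$ outgoing edges contributes at most $d(d+1)$ signatures. So $s\le m(|\Sigma|+1)$ in Theorem 2.

## 6 Lower Bounds

Definition 1 reads the output window where the outputs actually diverge. One might instead try to generalize [14] by deleting condition (3) and keeping the first letters of the edges. This fails for every learner, whatever its running time and its conjectures.

**Theorem 3.** *Let a learner identify in the limit all transducers satisfying conditions (1), (2) and (4). For every $r\ge1$, it makes at least $2^r-1$ errors on some presentation of a target with $|\Sigma|=2$, $|\Delta|=2r$, $O(r)$ edges with labels of length at most 3, and examples of length $O(r)$. Hence this class is not identifiable in the sense of Yokomori.*

*Proof.* For $t=t_1\cdots t_r\in\{0,1\}^r$, let $f_t$ map $w\#$ to $c_1d_1\cdots c_rd_r$ for each $w\in\{0,1\}^r$ with $w\preceq t$. Put $c_{r+1}=\varepsilon$. Take initial state $p_1$, final states $p_{r+1},q_{r+1}$, and the following edges for $1\le j\le r$:

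- $(p_j,\ t_j,\ c_jd_j,\ p_{j+1})$;
- $(p_j,\ 0,\ c_jd_jc_{j+1},\ q_{j+1})$ if $t_j=1$;
- $(q_j,\ a,\ d_jc_{j+1},\ q_{j+1})$ for $a\in\{0,1\}$.

This transducer computes $f_t$ and satisfies (1), (2) and (4). The $2^r$ functions $f_t$ form a strictly increasing chain. Present the first until the learner conjectures it, and then give the new example of the second. Continue with a presentation of the second until the learner conjectures it, and so on. Each step up the chain causes an error. ∎

For $k=1$, the bound of Theorem 2 is optimal up to a constant factor among algorithms of its kind.

**Theorem 4.** *Let a consistent and conservative learner identify $\mathrm{FA}_1$ with conjectures in $\mathrm{FA}_1$. For all $J\ge m\ge1$, there is an SPDFST target with $s=2m$ on which it makes at least $mJ\ge s\ell/10$ errors while all inputs have length at most $\ell=m+J+3$.*

*Proof.* Put $z_i=b_1\cdots b_{i-1}c_i$ for $1\le i\le m$. For $j\in\{0,\dots,J\}^m$, let $f_j$ map $x\#$ to $x$ for $x\in\bigcup_i z_ia^{j_i}a^*$. It is computed by an SPDFST with a path of edges $b_1,\dots,b_{m-1}$, edges $c_ia^{j_i}$ to one final state, and a loop $a$ at that state. It has $2m$ signatures.

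Let $S_j\subseteq f_j$ have the inputs $z_ia^{j_i+e}\#$ for $1\le i\le m$ and $e=0,1,2$. For $u=z_ia^{j_i}$, this sample has forks with equal signatures and cuts $(u,u)$ and $(ua,ua)$. So every $g\in\mathrm{FA}_1$ containing $S_j$ has the same completions at $u$ and $ua$, and satisfies $g(uaw)=ua\,u^{-1}g(uw)$. By induction, $f_j\subseteq g$.

Suppose the examples read include $S_j$ and lie in $f_j$. The conjecture then contains $f_j$. It must equal $f_j$, since a conservative learner would never give up a proper superset on a presentation of $f_j$.

First present $S_{(J,\dots,J)}$. Then lower the coordinates one unit at a time, presenting the example with input $z_ia^{j_i-1}\#$ when $j_i$ is lowered. The supposition above holds after each step, and each of the $mJ$ steps causes an error. Finally, $\ell\le5J$ gives $s\ell\le10mJ$. ∎

The last result shows that Theorem 1 needs conjectures other than ST's. We use Angluin's theorem [2]: no algorithm exactly identifies DFA's from equivalence queries with DFA hypotheses alone, in time polynomial in the target size and the longest counterexample received. The reduction is the standard one between prediction errors and such queries (cf. [13]).

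**Theorem 5.** *No algorithm whose conjectures are all ST's identifies the total subsequential functions in the sense of Yokomori. The same therefore holds for $\mathrm{FD}_k$.*

*Proof.* Suppose there is such an algorithm. For an unknown DFA language $L$, let $f(x\#)$ be $1$ if $x\in L$ and $0$ otherwise. This total function has an ST of size linear in that of the DFA.

Given a conjecture $H$, construct in polynomial time a DFA for $\{x\mid H(x\#)=1\}$ and submit it as an equivalence query. A counterexample $x$ reveals $f(x\#)$, and the example $(x\#,f(x\#))$ is outside $H$. Feed this example to the algorithm and repeat.

Every example fed is an error. So at all times the number of queries and the running time are polynomial in the target size and the longest counterexample. To ensure termination, alternate these queries with queries that enumerate all DFA's; the bounds remain polynomial. This contradicts Angluin's theorem. The last claim follows from Proposition 1. ∎

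## References

1. Angluin, D.: Inference of reversible languages. Journal of the ACM 29(3), 741–765 (1982)
2. Angluin, D.: Negative results for equivalence queries. Machine Learning 5, 121–150 (1990)
3. Chandlee, J., Eyraud, R., Heinz, J.: Learning strictly local subsequential functions. Transactions of the ACL 2, 491–504 (2014)
4. Choffrut, C.: Minimizing subsequential transducers: a survey. Theoretical Computer Science 292, 131–143 (2003)
5. Chow, T.S.: Testing software design modeled by finite-state machines. IEEE Trans. on Software Engineering 4(3), 178–187 (1978)
6. Clark, A.: Inference of inversion transduction grammars. In: ICML 2011 (2011)
7. Fernau, H.: Identification of function distinguishable languages. In: ALT 2000. LNCS (LNAI), vol. 1968, pp. 116–130. Springer (2000)
8. Gold, E.M.: Language identification in the limit. Information and Control 10(5), 447–474 (1967)
9. de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Machine Learning 27, 125–138 (1997)
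10. Jardine, A., Chandlee, J., Eyraud, R., Heinz, J.: Very efficient learning of structured classes of subsequential functions from positive data. In: ICGI 2014. PMLR, vol. 34, pp. 94–108 (2014)
11. Oncina, J., García, P., Vidal, E.: Learning subsequential transducers for pattern recognition interpretation tasks. IEEE Trans. on Pattern Analysis and Machine Intelligence 15(5), 448–458 (1993)
12. Oncina, J., Varó, M.A.: Using domain information during the learning of a subsequential transducer. In: ICGI 1996. LNCS (LNAI), vol. 1147, pp. 301–312. Springer (1996)
13. Pitt, L.: Inductive inference, DFAs, and computational complexity. In: AII 1989. LNCS (LNAI), vol. 397, pp. 18–44. Springer (1989)
14. Wakatsuki, M., Tomita, E.: Polynomial time identification of strict prefix deterministic finite state transducers. In: ICGI 2010. LNCS (LNAI), vol. 6339, pp. 313–316. Springer (2010)
15. Yokomori, T.: On polynomial-time learnability in the limit of strictly deterministic automata. Machine Learning 19, 153–179 (1995)
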